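# Sensor Placements that are Informative for Every Stationary Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor placement that is optimized for one Gaussian Process (GP) can lose its value when the correlations in the environment change. We ask how much information must be given up by a placement that is chosen with no model at all, and is then compared with the best placement for an arbitrary stationary GP. Submodularity bounds this loss by a constant fraction of the optimum. We show that the loss per sensor is only *logarithmic* in the optimum. On a periodic domain of any dimension, if the best $k$ sensors gain $q^*$ nats each, then $k$ independent uniform sensors gain at least $q^*-\log(1+17q^*)-\frac32$ nats each in expectation. This holds for every kernel and every noise level, with no additional sensors. We also prove a lower bound for all randomized strategies. The minimax loss per sensor grows like $\min\{\log\log \mathrm{SNR},\log k\}$, and it converges to exactly $\frac12\log k$ as the noise vanishes. The guarantee extends to large non-periodic domains, and to exponentially many scenarios under a communication budget.

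**Keywords:** Sensor placement, Gaussian Processes, mutual information, minimax regret, determinantal point processes

## 1 Introduction

A sensor network usually stays in place for much longer than the pilot study used to plan it. If the covariance of the monitored field changes, carefully selected locations may become redundant. Krause et al. (2010) address this risk by asking their placement to be informative under two models: one learned from data, and an isotropic prior. The prior pulls the sensors toward a regular grid, which they expect to withstand changes in the environment.

This raises a question that their method leaves open. *Which way of placing sensors is safe under every stationary model, and how much information does this safety cost?* Existing robust algorithms do not answer it. They take a finite list of models, and their cost guarantee deteriorates with the length of the list. Results on universal sampling cover infinite families, but they use extra sensors or have constants that depend on the spectrum.

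In this paper, we answer the question for the mutual information criterion. No fixed placement is safe, whether it is a grid or not. Independent uniform placement, however, is much better than the theory of submodular functions predicts. That theory guarantees a fraction $1-1/e$ of the optimum. We show that the fraction tends to 1 as the information per sensor grows, uniformly over all stationary kernels, and that the remaining loss has the smallest possible order.

Our contributions are:

- A proof that $k$ uniform sensors lose at most $\min\{\frac12\log k,\ \log(1+17q^*)+\frac32\}$ nats per sensor against the optimal $k$ sensors. Neither smoothness, isotropy nor locality is assumed (Theorem 1).
- A lower bound for every randomized strategy. It matches the upper bound within a factor $2+o(1)$ in general, and exactly in the noiseless limit (Theorem 5).
- A single placement that meets a communication budget and is near-optimal for exponentially many stationary scenarios at once (Theorem 9).
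- An extension of the guarantee to large domains in $\mathbb R^d$ (Theorem 10).

## 2 Problem statement

We work on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, which removes boundary effects. Section 7 treats other domains. A *placement* is a tuple $\mathcal A=(x_1,\dots,x_k)$ of locations, with repetitions allowed. Logarithms are natural, and $e(u)=\exp(2\pi i u)$.

### 2.1 How is information measured?

The field $f$ is a GP with a continuous stationary kernel
$$\mathcal K(s-t)=\sum_{\omega\in\mathbb Z^d}\lambda_\omega\, e(\omega\cdot(s-t)),\qquad \lambda_\omega=\lambda_{-\omega}\ge0,\quad \sum_\omega\lambda_\omega<\infty .$$
Each sensor reads $f$ with independent Gaussian noise. We scale the noise variance to 1, so $\mathcal K(0)$ is the signal-to-noise ratio (SNR). The *sensing quality* is
$$F(\mathcal A)=\tfrac12\log\det(\mathbf I+\mathcal K_{\mathcal A}),\qquad \mathcal K_{\mathcal A}=(\mathcal K(x_i-x_j))_{i,j}. \tag{1}$$
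This is the mutual information between the readings and the field. It is also the criterion $I(\mathcal X_{\mathcal A};\mathcal X_{\mathcal V\setminus\mathcal A})$ of Caselton and Zidek (1984), used by Krause et al. (2010), when the set $\mathcal V$ of candidate locations is dense. In that case the unsensed readings determine $f$.

A new sensor at $s$ increases $F$ by $\frac12\log(1+v)$, where $v$ is the posterior variance of $f(s)$. Hence $F$ is monotonic and submodular, and each increase is at most $\frac12\log(1+\mathcal K(0))$.

Let $\mathcal U$ consist of $k$ independent uniform locations. We compare
$$q^*=\frac1k\max_{\mathcal A}F(\mathcal A)\qquad\text{and}\qquad q=\frac1k\,\mathbb E F(\mathcal U).$$

### 2.2 What is the regret of a strategy?

A *strategy* is a distribution $\pi$ over placements of $k$ sensors. The kernel may depend on $\pi$, but not on the sampled placement. The *minimax regret* per sensor is
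$$\mathrm{Reg}(k,\Lambda)=\inf_\pi\ \sup_{\mathcal K:\ \log(1+\mathcal K(0))\le\Lambda}\Big(q^*-\frac1k\,\mathbb E_{\mathcal A\sim\pi}F(\mathcal A)\Big). \tag{2}$$
The parameter $\Lambda$ is essentially $\log\mathrm{SNR}$. Since $q^*\le\Lambda/2$, the regret is at most $\Lambda/2$.

## 3 Problem structure

### 3.1 Fixed placements are not robust

Let $\rho=e^\Lambda-1$. For an integer $t\ge1$, let $\mathcal K^{(t)}$ put weight $\rho/k$ on each of the frequencies $(t(2l-k+1),0,\dots,0)$, $0\le l<k$. Let $y_i\in\mathbb T$ be $2t$ times the first coordinate of $x_i$. Then
$$F(\mathcal A)=\tfrac12\log\det\Big(\mathbf I+\frac\rho k\,W(y)W(y)^*\Big),\qquad W(y)=(e(ly_i))_{1\le i\le k,\ 0\le l<k}. \tag{3}$$
Choosing $y_i=i/k$ makes the rows of $W$ orthogonal, so $q^*=\Lambda/2$.

Now fix any placement. By Dirichlet's approximation theorem, some $t$ brings all $y_i$ arbitrarily close to 0. The sensing quality is then arbitrarily close to $\frac12\log(1+k\rho)\le\frac12(\Lambda+\log k)$, while the optimum is $k\Lambda/2$. Randomization is therefore necessary.

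### 3.2 What submodularity gives

A uniform location can be generated by translating an optimal placement at random and picking one of its sensors. By submodularity, each uniform sensor therefore closes at least a $1/k$ fraction of the remaining gap in expectation. The argument of Nemhauser et al. (1978) then gives $q\ge(1-1/e)q^*$, and so $\mathrm{Reg}(k,\Lambda)\le\Lambda/(2e)$.

Symmetry and submodularity alone cannot give more. On the cyclic group $\mathbb Z_k$, a field with i.i.d. values is stationary, and $k$ uniform sensors miss about $k/e$ of the sites. A better bound has to use a further property of the torus.

## 4 Random placements

Our analysis compares $\mathcal U$ with the optimum through an auxiliary random placement that depends on the kernel. It has three steps.

1. We write $e^{2F}$ as a mixture of determinantal densities, one for each set of frequencies (Section 4.1).
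2. We cut the frequencies into $L$ blocks and place sensors for the blocks independently. Although the blocks ignore each other, this costs only $\frac12\log L$ nats per sensor (Section 4.2).
3. A superposition of $L$ independent blocks is close to uniform. Replacing it by $\mathcal U$ costs a factor $1+\mathcal O(1/\sqrt L)$ (Section 4.3).

Balancing the two costs gives the following guarantee.

**Theorem 1.** *For every dimension $d$, every $k\ge1$ and every continuous stationary kernel on $\mathbb T^d$,*
$$q^*-q\ \le\ \min\Big\{\tfrac12\log k,\ \ \log(1+17q)+\tfrac32\Big\}.$$

Since $q\le q^*\le\Lambda/2$, random placement has approximation ratio $1-\mathcal O(\log q^*/q^*)$ for large $q^*$. The bound on the regret drops from $\Lambda/(2e)$ to $\log(1+\Lambda)+\mathcal O(1)$. We have not optimized the constants, and the second bound overtakes the ratio $1-1/e$ at about $q=12$. All proofs are in the Appendix.

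### 4.1 A mixture of determinantal densities

For a set $\Omega\subset\mathbb Z^d$ of $j$ frequencies, let $\lambda^\Omega=\prod_{\omega\in\Omega}\lambda_\omega$ and
$$D_\Omega(x_1,\dots,x_j)=\det(e(\omega\cdot x_i))_{i\le j,\ \omega\in\Omega},\qquad D_\emptyset=1.$$
The function $|D_\Omega|^2/j!$ is a probability density bounded by $j^j/j!$. We call it the *determinantal density* of $\Omega$. Expanding (1) into principal minors and applying the Cauchy–Binet formula gives
$$e^{2F(\mathcal A)}=Z\sum_{S\subseteq[k]}\ \sum_{|\Omega|=|S|}w(S,\Omega)\,\frac{|D_\Omega(\mathcal A_S)|^2}{|\Omega|!},\qquad w(S,\Omega)=\frac{\lambda^\Omega\,|\Omega|!}{Z}, \tag{4}$$
where $Z=\mathbb E\,e^{2F(\mathcal U)}$. The weights $w$ sum to 1, and $j^j/j!$ is nondecreasing in $j$. Hence
$$2kq^*\ \le\ \log Z+\log\frac{k^k}{k!}\ \le\ \log Z+k. \tag{5}$$

### 4.2 Split placements

For an integer $L\ge1$, the *$L$-split placement* $\mathcal A^{(L)}$ is generated as follows.

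1. Draw $\Omega$ from its marginal distribution under $w$.
2. Fix $\zeta\in\mathbb Z^d$ such that the numbers $\zeta\cdot\omega$, $\omega\in\Omega$, are distinct. Sort $\Omega$ in increasing order of these numbers, and cut it into consecutive blocks $\Omega_1,\dots,\Omega_L$ whose sizes differ by at most 1. Blocks may be empty.
3. Add $k-|\Omega|$ dummy blocks, each equal to $\{0\}$. Assign the $k$ sensors to the blocks uniformly at random, so that each block gets as many sensors as it has frequencies.
4. Place the sensors of each block according to the determinantal density of that block, independently across blocks.

**Lemma 2.** $\ 2\,\mathbb E F(\mathcal A^{(L)})\ge\log Z-\min\{k\log L,\ \log k!\}$.

The idea is to translate the blocks at different speeds, which leaves their joint distribution unchanged. The full determinant then becomes a trigonometric polynomial in time, and its leading coefficient is the product of the block determinants. Jensen's formula bounds its mean logarithm from below. This is the step that fails on $\mathbb Z_k$.

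### 4.3 From split placements to uniform placements

Reveal the sensors of $\mathcal A^{(L)}$ one at a time. Let $\mathcal H_t$ record $\Omega$ together with the blocks and locations of the first $t$ sensors. Let $p_t$ be the conditional density of the next location given $\mathcal H_t$.

**Lemma 3.** *For $0\le t<k$,* $\ \displaystyle\mathbb E\int(p_t(s)-1)^2\,ds\le\frac{t}{L(k-t)}$.

So the two placements can be coupled to agree on all but an $\mathcal O(1/\sqrt L)$ fraction of the sensors. We must still rule out that these few sensors carry most of the information. Write $\mathcal U=(u_1,\dots,u_k)$, and let $\Delta_t(s)=F(u_1,\dots,u_t,s)-F(u_1,\dots,u_t)$.

**Lemma 4.** *For $0\le t<k$ and every location $s$,* $\ \displaystyle\mathbb E\,\Delta_t(s)^2\le27\Big(\frac{kq}{t+1}\Big)^2$.

Together with (5), the three lemmas give
$$q^*\le\Big(1+\frac{17}{\sqrt L}\Big)q+\frac{1+\log L}{2}\qquad\text{for every integer } L\ge1. \tag{6}$$

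## 5 Limits of randomized placements

Independent points form clumps and gaps. One may hope that a randomly shifted lattice, a jittered grid or a repulsive point process has bounded regret. We show that no strategy does.

**Theorem 5.** *(a) For every $0<\delta<\frac12$ there is a constant $C_\delta$ such that, for all $d$, $k$ and $\Lambda>0$,*
$$\mathrm{Reg}(k,\Lambda)\ \ge\ (\tfrac12-\delta)\log\min\{\Lambda,k\}-C_\delta .$$
*(b) For all $d$ and $k$,* $\ \lim_{\Lambda\to\infty}\mathrm{Reg}(k,\Lambda)=\frac12\log k$.

Thus independent uniform placement is exactly minimax in the noiseless limit. As $\min\{\Lambda,k\}\to\infty$, it is within a factor $2+o(1)$ of minimax, and within a factor $1+o(1)$ if $\Lambda\ge k$.

### 5.1 Reducing to points in uniform motion

We use the kernels $\mathcal K^{(t)}$. By (3), the regret of a placement is $G(y)/(2k)$, where
$$G(y)=k\Lambda-\log\det\Big(\mathbf I+\frac\rho k\,W(y)W(y)^*\Big)\ \ge0 .$$
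Averaging over suitable $t$ turns every strategy into a system of points that move around a circle at integer speeds.

**Lemma 6.** *For every random vector $z\in\mathbb T^k$,*
$$\sup_{t\in\mathbb N}\ \mathbb E\,G(tz)\ \ge\ \inf_{n\in\mathbb Z^k}\int_{\mathbb T}G(n\theta)\,d\theta .$$

### 5.2 Discrepancy costs information

For $y\in\mathbb T^k$ and $u\in\mathbb T$, let $H_a(y,u)=|\{i:y_i-u\in[0,a)\}|-ka$ be the discrepancy of an arc of length $a$. Discrepancy at every scale reduces the sensing quality. Since a wasted sensor costs at most $\Lambda/2$, very large discrepancies have to be truncated.

**Lemma 7.** *Let $k\ge2$, and let $\tau\ge0$ satisfy $\int_{1/k}^{1/2}4\tau(a)\,\frac{da}a\le\Lambda$. Then for every $y$,*
$$G(y)\ \ge\ \int_{1/k}^{1/2}\int_{\mathbb T}\min\{H_a(y,u)^2,\ \tau(a)^2\}\,du\,\frac{da}{a^2}\ -\ 5k .$$

### 5.3 Discrepancy cannot hide in rare events

For distinct speeds, $H_a$ has mean square $ka(1-a)$, just as for independent points. A strategy could still escape Lemma 7 if this mean square came from rare, extreme events. The next lemma excludes this.

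**Lemma 8.** *For every $0<\eta<\frac14$ there is a constant $C$ with the following property. Let $n_1,\dots,n_k$ be distinct integers, let $1/k\le a\le\eta$, and let $\tau=C(ka)^{1+\eta}$. Then*
$$\iint_{\mathbb T^2}\min\{H_a(n\theta,u)^2,\ \tau^2\}\,du\,d\theta\ \ge\ (1-4\eta)\,ka .$$

Each scale between $ka=1$ and roughly $ka=\min\{\Lambda,k\}$ now contributes equally, which gives the logarithm in Theorem 5.

## 6 Robust placements under a communication budget

Following Krause et al. (2010), let the cost of a placement be that of the cheapest tree connecting its sensors, where a link costs its expected number of transmissions. Take $d=2$, identify $\mathbb T^2$ with the unit square, and suppose that a link from $s$ to $t$ costs between $1$ and $1+\beta\|s-t\|^2$.

Let $F_1,\dots,F_m$ be the sensing qualities of $m$ stationary kernels with $\log(1+\mathcal K_i(0))\le\Lambda$. For an integer budget $B$, let $\mathrm{OPT}_i$ be the supremum of $F_i$ over placements of cost at most $B$.

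**Theorem 9.** *Let $k=B+1-\lceil4\beta\rceil$, and suppose that $k\ge\max\{1,\,2\lceil4\beta\rceil\Lambda\}$. Then $\mathcal U$ has cost at most $B$. With probability at least $1-m\,e^{-k/(2\Lambda^2)}$,*
$$F_i(\mathcal U)\ \ge\ \mathrm{OPT}_i-k\big(\log(1+17\,\mathrm{OPT}_i/k)+2\big)\qquad\text{for all } i .$$

The number of scenarios may be exponential in $k/\Lambda^2$, the budget is not exceeded, and the placement never looks at the scenarios. The result concerns deployments dense enough for neighboring sensors to communicate well. It does not replace optimization when the budget is too small to span the domain.

## 7 Beyond periodic domains

Fix a continuous stationary kernel on $\mathbb R^d$ and a sensor density $\kappa>0$. Define $q_R^*$ and $q_R$ as in Section 2.1, for $k=\lfloor\kappa R^d\rfloor$ sensors in the box $[0,R]^d$.

**Theorem 10.** *As $R\to\infty$,* $\ q^*_R-q_R\le\log(1+17q_R)+\frac32+o(1)$.

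The $o(1)$ term may depend on the kernel and on $\kappa$. We claim the lower bounds of Theorem 5 only on the torus.

## 8 Related work

### 8.1 Placement for known models

For a known kernel, greedy selection has the guarantees of submodular maximization (Nemhauser et al., 1978; Krause et al., 2008b). The subdeterminant algorithm of Nikolov (2015), applied to (1) on a finite candidate set, loses about half a nat per sensor. Chen et al. (2026) use column subset selection, and Janz et al. (2026) bound the maximum information gain under assumptions on the kernel. Robust algorithms (Krause et al., 2008a, 2010) treat finite lists of models, including nonstationary ones, by enlarging the budget. All of these algorithms need the kernels as input.

### 8.2 Universal sampling

The closest question that we know is due to Chen et al. (2017). They determine the minimax loss of information rate for a sampler that does not know which bands of a channel are occupied. Their samplers filter and modulate the signal, and so can realize a Gaussian measurement matrix. A sensor can only read the field at a point, and our lower bound is specific to this restriction.

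For point samples, Olevskii and Ulanovskii (2008) and Matei and Meyer (2010) construct sets that are stable for all compact spectra of measure below the sampling density. The stability constants depend on the spectrum. Least squares analyses of random sampling (Cohen et al., 2013) and the universal method of Avron et al. (2019) are uniform over spectra, but oversample by logarithmic factors. They bound reconstruction error, which is a different objective. To our knowledge, no uniform ratio better than that of Section 3.2 was known for mutual information with equally many sensors.

### 8.3 Random Vandermonde matrices and tools

Tucci and Whiting (2014) compute the expected log-determinant of a Vandermonde matrix with independent nodes. Their formula gives the value $\frac12\log k$ for independent sensors and consecutive frequencies without noise. Theorems 1 and 5 show that no stationary kernel is worse and no strategy is better.

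Our proofs use several classical ideas. Bounding a mean logarithm by an extreme coefficient is a basic property of the Mahler measure (Mahler, 1962). The sequential description of determinantal densities is from Hough et al. (2006). Lemma 3 is a quantitative instance of the principle that superpositions approach a Poisson process (Grigelionis, 1963). The energy identity in Lemma 7 is of the type found by Stolarsky (1973). Averaging over dilations, and testing discrepancy against a sum of orthogonal functions, go back to Roth (1964, 1954).

## 9 Conclusions

We determined the order of the information that is lost by placing sensors without knowing a stationary kernel. The loss per sensor is at most logarithmic in the attainable information per sensor. Independent uniform placement achieves this, and no strategy achieves a smaller order.

**Future work** For $\Lambda\le\sqrt k$, our bounds leave the coefficient of $\log\Lambda$ in the minimax regret between $\frac12$ and $1$. A remark in the Appendix shows that a smaller upper bound would need dependent sensors. It is also open whether the regret stays bounded in the large-domain limit of Section 7 when $d\ge2$.

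## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. 2019. A universal sampling method for reconstructing signals with simple Fourier transforms. In *Proc. STOC*.

Caselton, W. F. and Zidek, J. V. 1984. Optimal monitoring network designs. *Statist. Probab. Lett. 2*.

Chen, J., Ji, H., and Saibaba, A. K. 2026. Optimal sensor placement in Gaussian processes via column subset selection. arXiv:2601.20781.

Chen, Y., Goldsmith, A. J., and Eldar, Y. C. 2017. On the minimax capacity loss under sub-Nyquist universal sampling. *IEEE Trans. Inform. Theory 63*. arXiv:1304.7751.

Cohen, A., Davenport, M. A., and Leviatan, D. 2013. On the stability and accuracy of least squares approximations. *Found. Comput. Math. 13*.

Grigelionis, B. 1963. On the convergence of sums of random step processes to a Poisson process. *Theory Probab. Appl. 8*.

Hough, J. B., Krishnapur, M., Peres, Y., and Virág, B. 2006. Determinantal processes and independence. *Probab. Surveys 3*.

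Janz, D., Akhavan, A., and Tsybakov, A. B. 2026. Maximum effective dimension and information gain. arXiv:2608.24450.

Krause, A., Guestrin, C., Gupta, A., and Kleinberg, J. 2010. Robust sensor placements at informative and communication-efficient locations. Tech. Rep. CMU-ML-10-108.

Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. 2008a. Robust submodular observation selection. *J. Mach. Learn. Res. 9*.

Krause, A., Singh, A., and Guestrin, C. 2008b. Near-optimal sensor placements in Gaussian processes. *J. Mach. Learn. Res. 9*.

Mahler, K. 1962. On some inequalities for polynomials in several variables. *J. London Math. Soc. 37*.

Matei, B. and Meyer, Y. 2010. Simple quasicrystals are sets of stable sampling. *Complex Var. Elliptic Equ. 55*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Nemhauser, G., Wolsey, L., and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions I. *Math. Programming 14*.

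Newman, D. J. 1982. *A Problem Seminar*. Springer.

Nikolov, A. 2015. Randomized rounding for the largest simplex problem. In *Proc. STOC*.

Olevskii, A. and Ulanovskii, A. 2008. Universal sampling and interpolation of band-limited signals. *Geom. Funct. Anal. 18*.

Riesz, M. 1928. Sur les fonctions conjuguées. *Math. Z. 27*.

Roth, K. F. 1954. On irregularities of distribution. *Mathematika 1*.

Roth, K. F. 1964. Remark concerning integer sequences. *Acta Arith. 9*.

Stolarsky, K. B. 1973. Sums of distances between points on a sphere II. *Proc. Amer. Math. Soc. 41*.

Tucci, G. H. and Whiting, P. A. 2014. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *J. Theoret. Probab. 27*. arXiv:1202.3184.

## APPENDIX

We first record two identities. Let $|\Omega|=j$ and $v(s)=(e(\omega\cdot s))_{\omega\in\Omega}$. Then $\|v(s)\|^2=j$ and $\int v(s)v(s)^*ds=\mathbf I$. By Gram–Schmidt orthogonalization, and by taking the trace of a projection,
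$$|D_\Omega(x_1,\dots,x_j)|^2=\prod_{i=1}^j\operatorname{dist}\big(v(x_i),\operatorname{span}\{v(x_l):l<i\}\big)^2,\qquad \int\operatorname{dist}(v(s),U)^2\,ds=j-\dim U \tag{7}$$
for every subspace $U\subseteq\mathbb C^j$. This gives $|D_\Omega|^2\le j^j$ and $\int|D_\Omega|^2=j!$, and also the following.

(i) Integrating $|D_\Omega|^2$ over $h$ of the points gives $h!$ times the Gram determinant of the vectors of the other points.

(ii) Under the determinantal density, given the first $i$ points, the next point has density $\operatorname{dist}(v(s),\operatorname{span}\{v(x_l):l\le i\})^2/(j-i)$.

### Proofs for Section 4

*Proof of Lemma 2.* Let $\xi$ denote the choices made in steps 1–3. Let $S_g$ be the set of sensors assigned to $\Omega_g$, and put $S=S_1\cup\dots\cup S_L$, $j_g=|S_g|$ and $j=|S|$. The pair $(S,\Omega)$ has distribution $w$, because $w(S,\Omega)$ depends only on $\Omega$. Define two densities on placements:
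$$\psi_\xi(\mathcal A)=\prod_{g=1}^L\frac{|D_{\Omega_g}(\mathcal A_{S_g})|^2}{j_g!},\qquad \varphi_\xi(\mathcal A)=\frac{|D_\Omega(\mathcal A_S)|^2}{j!}.$$
The split placement has density $\psi=\mathbb E_\xi\psi_\xi$. By (4), $\varphi=\mathbb E_\xi\varphi_\xi$ equals $e^{2F}/Z$. All these densities are bounded, and the logarithm of the modulus of a nonzero trigonometric polynomial is integrable. So the expectations below are finite.

Fix $\xi$. For $\theta\in\mathbb T$, let $\mathcal A^\theta$ be obtained by translating the sensors in $S_g$ by $g\theta\zeta$, for each $g$. This map preserves Lebesgue measure and $\psi_\xi$. The Laplace expansion gives
$$D_\Omega(\mathcal A^\theta_S)=\sum_{(\Omega'_g)}\pm\, e\Big(\theta\sum_g g\sum_{\omega\in\Omega'_g}\zeta\cdot\omega\Big)\prod_g D_{\Omega'_g}(\mathcal A_{S_g}),$$
where the sum is over ordered partitions of $\Omega$ with $|\Omega_g'|=j_g$.

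The integer multiplying $\theta$ is uniquely maximized by the sorted partition $(\Omega_g)$. Indeed, any other partition has two frequencies in the wrong order, and exchanging them strictly increases this integer. By Jensen's formula, the mean of $\log|P|$ over the unit circle is at least the logarithm of the modulus of the leading coefficient of $P$. Thus
$$\int_{\mathbb T}\log|D_\Omega(\mathcal A_S^\theta)|\,d\theta\ \ge\ \sum_g\log|D_{\Omega_g}(\mathcal A_{S_g})| .$$
Take expectations under $\psi_\xi$, and use that $\mathcal A^\theta$ has the same distribution as $\mathcal A$. We obtain
$$\mathrm{KL}(\psi_\xi\,\|\,\varphi_\xi)\ \le\ \log\frac{j!}{\prod_g j_g!}\ \le\ \min\{k\log L,\ \log k!\}.$$
Relative entropy is jointly convex, so $\mathrm{KL}(\psi\|\varphi)$ satisfies the same final bound. Since $\int\psi\log\psi\ge0$,
$$2\,\mathbb EF(\mathcal A^{(L)})-\log Z=\int\psi\log\varphi=\int\psi\log\psi-\mathrm{KL}(\psi\|\varphi)\ \ge\ -\mathrm{KL}(\psi\|\varphi).\qquad\square$$

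*Proof of Lemma 3.* We have $p_0=1$, so assume $t\ge1$. Condition on $\Omega$, and let $j=|\Omega|$. In this proof $g$ ranges over all blocks, including the dummy blocks. Their sizes satisfy
$$\sum_g j_g(j_g-1)\le j(\lceil j/L\rceil-1)\le k(k-1)/L .$$

Let $r_g$ be the number of unrevealed sensors of block $g$, so that $\sum_g r_g=k-t$. Let $v_g(s)$ be the vector of exponentials of this block. Let $h_g(s)$ be its squared distance from the span of the vectors $v_g(x_i)$ of the revealed sensors of the block. The next sensor belongs to block $g$ with probability $r_g/(k-t)$. By (ii),
$$p_t(s)=\frac1{k-t}\sum_g h_g(s).$$

Condition also on the blocks of the first $t$ sensors, and fix $s$. The variables $h_g(s)$ are independent and lie in $[0,j_g]$. By translation invariance, the mean of $h_g(s)$ does not depend on $s$, so it equals $r_g$ by (7). The variance of $h_g(s)$ is therefore at most $r_g(j_g-r_g)$.

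This product counts the ordered pairs of sensors in block $g$ of which the first is unrevealed and the second is revealed. Its mean over the random assignment is $j_g(j_g-1)\frac{t(k-t)}{k(k-1)}$. Hence
$$\mathbb E(p_t(s)-1)^2\le\frac1{(k-t)^2}\cdot\frac{t(k-t)}{L}.\qquad\square$$

*Proof of Lemma 4.* By stationarity, $\mu_i=\mathbb E\Delta_i(s)$ does not depend on $s$. So it is the expected gain of sensor $i+1$ of $\mathcal U$, and $\mu_0+\dots+\mu_{k-1}=kq$. The $\mu_i$ are nonnegative and nonincreasing. With $b=\lfloor t/3\rfloor$, this gives $\mu_b\le kq/(b+1)\le3kq/(t+1)$.

The first $t$ sensors contain three disjoint batches of size $b$. By submodularity, $\Delta_t(s)$ is at most the gain of $s$ over each batch alone. For fixed $s$, these three gains are independent, with mean $\mu_b$. Markov's inequality gives $\Pr[\Delta_t(s)>z]\le\min\{1,(\mu_b/z)^3\}$. Integrating against $2z\,dz$ yields $\mathbb E\Delta_t(s)^2\le3\mu_b^2$. $\square$

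*Proof of Theorem 1.* For $L=k$, every block has at most one frequency, so $\mathcal A^{(L)}$ is distributed as $\mathcal U$. Lemma 2 and (5) give
$$2kq\ \ge\ \log Z-\log k!\ \ge\ 2kq^*-k\log k,$$
which is the first bound.

For general $L$, we generate $\mathcal A^{(L)}=(x_1,\dots,x_k)$ and $\mathcal U$ together. First draw $\Omega$. Given the joint past, draw $(x_{t+1},u_{t+1})$ from a maximal coupling of $p_t$ and the uniform density. Then draw the block of sensor $t+1$ from its conditional distribution given $\mathcal H_t$ and $x_{t+1}$. Both placements have the correct distributions. On the event $x_{t+1}\neq u_{t+1}$, the point $x_{t+1}$ has conditional sub-probability density $(p_t-1)_+$.

By monotonicity and submodularity,
$$F(\mathcal A^{(L)})\le F(\mathcal U)+\sum_{t=0}^{k-1}\mathbf 1[x_{t+1}\ne u_{t+1}]\,\Delta_t(x_{t+1}).$$
Term $t$ has expectation $\mathbb E\int(p_t-1)_+\Delta_t\,ds$, which is zero for $t=0$. The Cauchy–Schwarz inequality and Lemmas 3 and 4 give
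$$\mathbb EF(\mathcal A^{(L)})-kq\ \le\ \frac{\sqrt{27}\,kq}{\sqrt L}\sum_{t=1}^{k-1}\frac1{\sqrt{t(k-t)}}\ \le\ \frac{\sqrt{27}\,\pi\,kq}{\sqrt L}\ \le\ \frac{17\,kq}{\sqrt L}.$$
Here the sum is bounded by the integral over $[0,k]$, because the summand is convex.

Combining this with Lemma 2 and (5) proves (6). Finally, take $L=\max\{1,\lceil(17q)^2\rceil\}$. Then $17q/\sqrt L\le1$ and $L\le(1+17q)^2$, which gives the second bound. $\square$

### Proofs for Section 5

*Proof of Lemma 6.* Fix $z$, and let $\Gamma$ be the set of $m\in\mathbb Z^k$ for which $m\cdot z$ is rational. This is a subgroup with torsion-free quotient, so $\Gamma=\{m:Nm=0\}$ for an integer matrix $N$ with some number $r\ge1$ of rows. Put $n^{(b)}=(1,b,\dots,b^{r-1})N\in\mathbb Z^k$. For fixed $m$ and all large integers $b$, we have $m\cdot n^{(b)}=0$ exactly when $m\in\Gamma$.

We claim that for every continuous function $\phi$ on $\mathbb T^k$,
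$$\lim_{M\to\infty}\ \lim_{T\to\infty}\ \frac1T\sum_{l=1}^T\phi(M!\,l\,z)\ =\ \lim_{b\to\infty}\int_{\mathbb T}\phi(n^{(b)}\theta)\,d\theta .$$
For $\phi(y)=e(m\cdot y)$, both sides equal $\mathbf 1[m\in\Gamma]$. The general case follows by uniform approximation.

For $\phi=G$, the right side is at least the infimum in the lemma. Now take expectations over $z$, and exchange them with the limits on the left by bounded convergence. Each resulting average is at most $\sup_t\mathbb E\,G(tz)$. $\square$

*Proof of Lemma 7.* For $z\in\mathbb T^k$, define
$$\mathcal E(z)=\int_{1/k}^{1/2}\int_{\mathbb T}H_a(z,u)^2\,du\,\frac{da}{a^2}.$$

**The determinant.** For $0<x\le\frac12$,
$$-\log(2\sin\pi x)=\int_0^{1/2}\big[(a-x)_+-a^2\big]\frac{\pi^2\,da}{\sin^2\pi a}. \tag{8}$$
Indeed, the two sides have the same second derivative, derivative zero at $x=\frac12$, and mean zero on $[0,\frac12]$.

Suppose the $z_i$ are distinct, and let $x_{ij}$ be their distances on the circle. Then $|\det W(z)|^2=\prod_{i\ne j}2\sin\pi x_{ij}$. Expanding the square shows that
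$$\sum_{i\ne j}\big[(a-x_{ij})_+-a^2\big]=\int H_a(z,u)^2\,du-ka(1-a).$$
We sum (8) over $i\neq j$ and split the integral at $a=1/k$.

For $a<1/k$, the left side of the last display is at least $-k^2a^2$. Since $\sin\pi a\ge2a$, this range contributes at least $-\pi^2k/4$. For $a\ge1/k$, we use $\pi^2/\sin^2\pi a\ge a^{-2}$ on the first term, and
$$\int_{1/k}^{1/2}\frac{\pi^2a\,da}{\sin^2\pi a}=\frac\pi k\cot\frac\pi k-\log\sin\frac\pi k\ \le\ 1+\log\frac k2$$
on the second. As $\pi^2/4+1-\log2<3$, we obtain
$$|\det W(z)|^2\le k^k\,e^{3k-\mathcal E(z)}. \tag{9}$$
This also holds when two of the $z_i$ coincide.

**The noise.** Let $h(y,z)$ be the number of coordinates in which $y$ and $z$ differ, and put $J=\inf_z\,(\mathcal E(z)+\Lambda h(y,z))$. Let $W_S$ consist of the rows of $W(y)$ in $S$. Then
$$e^{-G(y)}=e^{-k\Lambda}\sum_{S\subseteq[k]}(\rho/k)^{|S|}\det(W_SW_S^*). \tag{10}$$
Let $h=k-|S|$. By (i), $\det(W_SW_S^*)$ is $1/h!$ times the average of $|\det W(z)|^2$ over all $z$ that agree with $y$ on $S$. By (9) and $\rho\le e^\Lambda$, the term of $S$ in (10), including the factor $e^{-k\Lambda}$, is at most
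$$\frac{k^h}{h!}\,e^{3k-J}\le e^{4k-J}.$$
There are $2^k$ terms, so $G(y)\ge J-5k$.

**The truncation.** The function $x\mapsto\min\{x^2,\tau^2\}$ is $2\tau$-Lipschitz, and $\int|H_a(y,u)-H_a(z,u)|\,du\le2a\,h(y,z)$. Hence, for every $z$,
$$\int\min\{H_a(y,u)^2,\tau(a)^2\}\,du\ \le\ \int H_a(z,u)^2\,du+4\tau(a)\,a\,h(y,z).$$
Integrating against $da/a^2$ shows that the double integral in the lemma is at most $J$. $\square$

*Proof of Lemma 8.* All functions are on $\mathbb T^2$, with variables $(\theta,u)$. Write $\ell=ka\ge1$ and $H=H_a(n\theta,u)$. The function $\mathbf 1_{[0,a)}(n_i\theta-u)-a$ has its Fourier support in $\{(mn_i,-m):m\ne0\}$. These supports are disjoint for different $i$, so $\|H\|_2^2=ka(1-a)\le\ell$.

Sort the $n_i$, and cut them into consecutive groups of size $\lfloor\eta/a\rfloor$, with the last one possibly smaller. There are at most $3\ell/\eta$ groups. Let $N_g$ be the number of $i$ in group $g$ with $n_i\theta-u\in[0,a)$. Its mean $\mu_g$ is at most $\eta$, and $\sum_g\mu_g=\ell$.

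Let $I_g$ be the smallest real interval containing the speeds of group $g$. Let $P_g$ be the Fourier projection onto
$$\{(m_1,m_2)\in\mathbb Z^2:\ m_2\neq0,\ -m_1/m_2\in I_g\}.$$
These sets are disjoint and symmetric about the origin, and $P_gH=N_g-\mu_g$.

Define $p>2$ by $1-2/p=1/(1+\eta)$. The theorem of Riesz (1928) states that the projection onto a half-line of frequencies is bounded on $L^p(\mathbb T)$. Each of our sets is a disjoint union of two intersections of three half-planes. Each half-plane is a sign condition on $m_2$, or on $m_1+n_im_2$ for some $i$. An automorphism of $\mathbb T^2$ turns this into a sign condition on one coordinate. Hence $\|P_g\|_{p\to p}\le C_p$, where $C_p$ depends only on $p$.

Let $B_g=\mathbf 1[N_g\ge1]$, whose mean is at most $\mu_g$. We use the test function $\Phi=\sum_gP_gB_g$. It satisfies
$$\langle H,\Phi\rangle=\sum_g\langle N_g-\mu_g,B_g\rangle\ge\sum_g(\mu_g-\mu_g^2)\ge(1-\eta)\ell,$$
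$$\|\Phi\|_2^2=\sum_g\|P_gB_g\|_2^2\le\ell,\qquad \|\Phi\|_p\le3C_p\ell/\eta .$$

Write $H=H'+H''$, where $H''=H\,\mathbf 1[|H|>\tau]$. With $p'=p/(p-1)<2$,
$$\|H''\|_{p'}\le(\tau^{p'-2}\ell)^{1/p'}\le\ell\,\tau^{-1/(1+\eta)} .$$
Take $C=(3C_p/\eta^2)^{1+\eta}$, so that $\tau^{1/(1+\eta)}=3C_p\ell/\eta^2$. Hölder's inequality gives $|\langle H'',\Phi\rangle|\le\eta\ell$. Therefore
$$(1-2\eta)\ell\le\langle H',\Phi\rangle\le\|H'\|_2\sqrt\ell,$$
and so $\|H'\|_2^2\ge(1-4\eta)\ell$. The lemma follows since $(H')^2\le\min\{H^2,\tau^2\}$. $\square$

*Proof of Theorem 5.* Apply Lemma 6 with $z_i$ equal to twice the first coordinate of $x_i$. This gives
$$\mathrm{Reg}(k,\Lambda)\ \ge\ \frac1{2k}\inf_{n\in\mathbb Z^k}\int G(n\theta)\,d\theta .$$
A sensor that repeats an earlier value of $y_i$ has posterior variance below 1, so it adds at most $\log2$ to the log-determinant.

(a) Replacing repeated entries of $n$ by new integers therefore increases $G$ by at most $k\log2$. At this cost, we may assume that the $n_i$ are distinct. Fix $\eta$, take $C$ from Lemma 8, and put
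$$M=\min\big\{\eta k,\ (\Lambda/4C)^{1/(1+\eta)}\big\}.$$
Suppose $M\ge1$. Let $\tau(a)=C(ka)^{1+\eta}$ for $ka\le M$, and $\tau(a)=0$ otherwise. Then $\int4\tau(a)\,da/a\le4CM^{1+\eta}\le\Lambda$. Lemmas 7 and 8 give
$$\int G(n\theta)\,d\theta\ \ge\ (1-4\eta)\,k\log M-5k .$$
This inequality also holds if $M<1$, because $G\ge0$. Moreover, $\log M\ge\frac1{1+\eta}\log\min\{\Lambda,k\}-\mathcal O_\eta(1)$. Choosing $\eta$ with $\frac{1-4\eta}{2(1+\eta)}=\frac12-\delta$ proves (a).

(b) The upper bound is Theorem 1. For the lower bound, fix $k$. If $n$ has a repeated entry, then $G(n\theta)\ge\Lambda-\log2$, which tends to infinity. Otherwise let
$$Y(\theta)=\log\det\big(W(n\theta)W(n\theta)^*/k\big)=\sum_{i\ne j}\log|1-e((n_i-n_j)\theta)|-k\log k .$$
Each summand has the distribution of $\log|1-e(\theta)|$, which has mean zero and finite variance. So $\mathbb EY=-k\log k$, and $\mathbb EY^2\le c_k$ for a constant that does not depend on $n$.

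The principal minors of $WW^*/k$ are at most 1, so (10) gives $e^{-G}\le e^Y+2^ke^{-\Lambda}$. Hence
$$-G\le\max\{Y,-\Lambda/2\}+2^ke^{-\Lambda/2}\le Y+2Y^2/\Lambda+2^ke^{-\Lambda/2}.$$
Thus $\int G(n\theta)\,d\theta\ge k\log k-o(1)$ as $\Lambda\to\infty$, uniformly in $n$. $\square$

*Remark.* The worst-case regret of $\mathcal U$ is within an additive constant of the bound from Theorem 1. Under $\mathcal U$ the $y_i$ are independent and uniform. With $\ell=ka\ge1$, the centered binomial $H_a$ has variance $\ell(1-a)$ and fourth moment at most $4\ell^2$. Suppose $M=\min\{(\Lambda/16)^2,k/2\}\ge1$, since otherwise the bound itself is a constant. Apply Lemma 7 with $\tau=(\ell M)^{1/4}$ for $\ell\le M$ and $\tau=0$ otherwise, and use $\min\{x^2,\tau^2\}\ge x^2-x^4/\tau^2$. This gives $\mathbb EG\ge k(\log M-14)$, so the regret is at least $\min\{\log\Lambda,\frac12\log k\}-\mathcal O(1)$.

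### Proofs for Sections 6 and 7

*Proof of Theorem 9.* Any finite set of points in the unit square has a spanning path whose squared edge lengths sum to at most 4 (Newman, 1982). So every placement of $k$ sensors costs at most $k-1+4\beta\le B$. In particular, writing $q_i$ and $q_i^*$ for the quantities of kernel $i$, we have $kq_i\le\mathrm{OPT}_i$.

Conversely, a placement of cost at most $B$ has at most $B+1$ sensors, and removing one loses at most $\Lambda/2$. Hence
$$\mathrm{OPT}_i\le kq_i^*+\lceil4\beta\rceil\Lambda/2\le kq_i^*+k/4 .$$

Moving one sensor changes $F_i$ by at most $\Lambda/2$. A function of $k$ independent variables with differences bounded by $c$ falls $z$ below its mean with probability at most $\exp(-2z^2/(kc^2))$ (McDiarmid, 1989). Thus $F_i(\mathcal U)\ge kq_i-k/4$, except with probability $e^{-k/(2\Lambda^2)}$. Theorem 1 and a union bound complete the proof. $\square$

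*Proof of Theorem 10.* Let $\Psi(x)=x+\log(1+17x)+\frac32$, which is increasing and Lipschitz on $[0,\infty)$. Put $b=\sqrt R$ and
$$\mathcal K^b(s)=\mathcal K(s)\prod_{i=1}^d(1-|s_i|/b)_+ .$$
All kernels in this proof have the same value at 0. So adding or removing a sensor changes the sensing quality by at most a fixed constant.

**The optimum.** The product above is the characteristic function of a random vector. Hence $\mathcal K^b_{\mathcal A}$ is an average of conjugates of $\mathcal K_{\mathcal A}$ by diagonal unitary matrices. By concavity of $\log\det$, replacing $\mathcal K$ by $\mathcal K^b$ does not decrease the quality of any placement.

Periodize $\mathcal K^b$ with period $R+b$ in each coordinate. This gives a continuous stationary kernel on a torus, which agrees with $\mathcal K^b$ on pairs of points in $[0,R]^d$. Moreover, $k$ uniform points on this torus can be coupled with $k$ uniform points in the box so that $o(k)$ of them differ in expectation. Theorem 1 now gives
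$$q_R^*(\mathcal K)\le\Psi\big(q_R(\mathcal K^b)\big)+o(1).$$

**The random placement.** It remains to show that $q_R(\mathcal K^b)\le q_R(\mathcal K)+o(1)$. Let $\bar q(\mathcal K,\ell)$ be the expected quality of a Poisson process of intensity $\kappa$ in $[0,\ell]^d$, divided by $\kappa\ell^d$. The number of Poisson points in $[0,R]^d$ differs from $k$ by $o(k)$ in expectation. So $q_R(\mathcal K)=\bar q(\mathcal K,R)+o(1)$, and likewise for $\mathcal K^b$.

Fix $\ell$, and cover the box by $\lceil R/\ell\rceil^d$ cubes of side $\ell$. Monotonicity, subadditivity and stationarity give
$$\bar q(\mathcal K^b,R)\le(\lceil R/\ell\rceil\,\ell/R)^d\ \bar q(\mathcal K^b,\ell).$$
As $R\to\infty$, the right side tends to $\bar q(\mathcal K,\ell)$ by dominated convergence. Hence
$$\bar q(\mathcal K^b,R)\le\inf_\ell\bar q(\mathcal K,\ell)+o(1)\le\bar q(\mathcal K,R)+o(1),$$
as required. $\square$
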